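# A Short Proof of Global Convergence for Learning with Increasing Resolution of Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof that the diffusion which Seok and Kim (2021) associate with quantized learning converges weakly to the global minimum of a Lipschitz objective. Their theorem is false as printed: the logarithmic lower bound must be placed on the variance of the noise, as in their scheduler, and not on its deviation. We give a counterexample to the printed form and prove the corrected form for real and integer resolutions alike. The proof rests on a mirror coupling and the inequality $(1-u)e^u\le 1$.

## 1 Introduction

Rounding errors are often modeled as white noise. Seok and Kim (2021) observed that, in this model, refining the quantization during training is a form of simulated annealing, and they stated a global convergence theorem. However, their argument addresses only the loss of memory of the initial point. It does not show where the process goes.

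Complete proofs for annealed diffusions compare the law of the process with the Gibbs law at the current temperature. Some freeze the temperature on long intervals and estimate the error (Chiang et al., 1987; Bras and Pagès, 2021; Wang and Zhu, 2026). The shortest ones we know differentiate a $\chi^2$-distance or an entropy (Geman and Hwang, 1986; Holley et al., 1989; Miclo, 1992; Chizat, 2022). These need regularity of the density, a low-temperature Poincaré or log-Sobolev inequality, a bound on the speed of cooling, and the solution of a differential inequality. The bound on the speed fails for quantization, where each added bit divides the temperature by four.

In this paper, we avoid the comparison altogether. Consider the probability of ending with a high loss, as a function of the starting point. A coupling shows that this function is almost constant. A one-line monotonicity shows that one of its averages is small. None of the four ingredients above is needed.

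## 2 Fundamental Definitions and Formulation

**Definition 1.** Quantization at resolution $Q_p$ is the map $x\mapsto Q_p^{-1}\lfloor Q_px+1/2\rfloor$. For a positive nondecreasing resolution $Q_p(t)$ and a Borel learning rate $\alpha(t)\in(0,1]$, the *deviation* and the *temperature* are
$$\sigma(t)=\sqrt{n/24}\;Q_p(t)^{-1},\qquad T(t)=\sigma(t)^2/\alpha(t).$$

**Assumption 1.** The domain $D\subset\mathbf R^n$ is a closed ball of radius $\rho$. The objective $f$ is $L$-Lipschitz on $D$. The search direction $h:D\to\mathbf R^n$ is Borel, with $|h|\le L$.

Seok and Kim state a Lipschitz bound at the center and use a gradient bound on the whole ball, in their (21). Assumption 1 is that bound. It holds, for some $L$, whenever $f\in C^1(D)$ and $h$ is continuous.

Their theorem assumes the white noise model of the update $w_{t+1}=w_t-(\alpha h(w_t))^Q$. The equation that their proof analyzes, their (17), is
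$$dW_r=-\alpha(r)h(W_r)\,dr+\sqrt2\,\sigma(r)\,dB_r+dK_r, \tag{1}$$
where we have added the inward normal reflection $K$ at $\partial D$. They take for granted that the path remains in the ball. Reflection enforces this, as in Geman and Hwang (1986), and does not affect a path that stays inside. Appendix B.2 gives a version without reflection.

Let $P_{s,t}(x,A)$ be the transition probability of (1), and let $m$ be the uniform probability on $D$. We use three standard facts, none of which concerns convergence.

**(F1)** On a compact convex body, a reflected equation whose coefficients are bounded, Borel and uniformly Lipschitz in space has a pathwise unique strong solution (Tanaka, 1979).

**(F2)** Let $Z$ solve (1) with zero drift and $Z_s=x$. It is a time-changed reflected Brownian motion, so $Z_r$ has a density for $r>s$. By Girsanov's theorem, the equation with a bounded Borel drift $b$ has a solution that is unique in law. Its law on $[s,t]$ is that of $Z$ under the mean-one weight
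$$M(b)=\exp\Big(\int_s^t\frac{b(r,Z_r)\cdot dB_r}{\sqrt2\,\sigma(r)}-\int_s^t\frac{|b(r,Z_r)|^2}{4\sigma(r)^2}\,dr\Big).$$

**(F3)** If $f$ is smooth, $h=\nabla f$, and $T$ is constant on an interval, then the evolution over that interval preserves the measure $e^{-f/T}m$. After the time change $\int\alpha$, this is the invariance of the Gibbs law (see Lamperski, 2021).

## 3 Stochastic Analysis

### 3.1 Analysis of the Quantized Learning Equation

**Theorem 1.** *Let Assumption 1 hold, let $C\ge(\rho+L)^2$, and suppose that*
$$\sigma(t)^2\ge\frac{C}{\log(t+2)}\qquad\text{for all }t\ge t_0. \tag{2}$$
*For $t\ge t_0$ and $0\le s<t$, put $\varepsilon(s,t)=\exp\big(-\lfloor t-s\rfloor/(3\sqrt{t+2})\big)$.*

*(a) For all $x,y\in D$ and all Borel sets $A$,*
$$|P_{s,t}(x,A)-P_{s,t}(y,A)|\le\varepsilon(s,t).$$

*(b) Suppose also that $h=\nabla f$ almost everywhere and that $T$ is nonincreasing with limit $0$. Then, for every initial law and every $\delta>0$,*
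$$\mathbb P\big(f(W_t)\ge\min_Df+\delta\big)\le\Big(1+\frac{2\rho L}{T(s)}\Big)^ne^{1-\delta/T(s)}+\varepsilon(s,t). \tag{3}$$
*Hence the distance from $W_t$ to the set of global minimizers tends to $0$ in probability. If the minimizer $x^*$ is unique, the law of $W_t$ converges weakly to the point mass at $x^*$.*

Part (a) is the loss of memory that the appendix of Seok and Kim aims at, here in total variation and for every bounded search direction. Part (b) is the global convergence. For a constant learning rate, its condition on $T$ says only that $Q_p(t)\to\infty$. The proof is in Appendix B.1.

### 3.2 Scheduler Function

The scheduler of Seok and Kim is $Q_p(t)=\eta\,b^{\bar h(t)}$, with $b>1$ and an integer-valued $\bar h(t)\uparrow\infty$. Their (11) imposes
$$\bar h(t)\le\frac12\log_b\frac{n\log(t+2)}{24\eta^2C}.$$
Since $\sigma^2=n/(24Q_p^2)$, this is exactly the inequality in (2). Theorem 1 therefore applies directly to this scheduler with a constant learning rate. The sizes of the jumps play no role, and their lower bound on $\bar h$ is not needed.

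## 4 Counterexamples

The printed theorem prescribes $\sigma(t)=C/\log(t+2)$ in place of (2). The square is lost in its inequality (25), where a term of order $\sigma^{-2}$ is absorbed into $C_3/\sigma$. No choice of $C$ repairs this.

**Proposition 2.** *On $D=[-4,4]$, let $f$ be smooth and even, with unique global minimum $f(0)=0$ and with $f(x)=1+(x-2)^2/2$ on $[1,3]$. Let $h=f'$, let $\alpha$ be constant, and let $\sigma(t)\le C/\log(t+2)$ for some $C>0$. Then the solution started at $2$ stays in $(1,3)$ forever with positive probability.*

*Proof.* Until it leaves $(1,3)$, the solution equals $2+V$, where $dV=-\alpha V\,dr+\sqrt2\sigma\,dB$ and $V_0=0$. On $[k,k+1]$,
$$V_r=e^{-\alpha(r-k)}\big(V_k+N_k(r)\big),\qquad N_k(r)=\sqrt2\int_k^re^{\alpha(u-k)}\sigma(u)\,dB_u .$$
Let $E_k$ be the event that $|N_k|<\alpha/2$ throughout $[k,k+1]$. If $|V_k|\le1/2$ and $E_k$ occurs, then $|V|<1$ on this interval and $|V_{k+1}|\le e^{-\alpha}(1+\alpha)/2\le1/2$.

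The events $E_k$ are independent, and each has positive probability. The Gaussian maximal inequality gives
$$\mathbb P(E_k^c)\le2\exp\Big(-\frac{\alpha^2\log^2(k+2)}{16e^2C^2}\Big).$$
This is summable, so all the $E_k$ occur with positive probability. ∎

These paths never reach $\partial D$, so the example does not depend on the reflection. Three other features of our formulation also exclude false statements.

- **Part (b) cannot hold for arbitrary $h$.** If $h=0$, the uniform law is preserved.
- **Some confinement is needed.** Without reflection, take $n=1$, a constant $\alpha$, and $h=f'=-1$ far to the right of $D$. A path started there escapes to $+\infty$ with positive probability.
- **The drift cannot be frozen on unit intervals.** Seok and Kim freeze it in their (8), though not in their proof. Take $f(x)=|x|$ on $[-1,1]$, $h(0)=1$, $\alpha=1/2$ and $\sigma\to0$. With a frozen drift, $W_k\to0$ in probability would force $|W_{k+1}|\to1/2$ in probability, a contradiction.

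## 5 Conclusion

Once the logarithmic bound is placed on the variance, global convergence follows from a coupling and the invariance of the Gibbs law. The proof needs only a Lipschitz objective, allows integer resolutions, and gives the explicit bound (3). Like the original theorem, ours assumes the diffusion model and a large constant $C$. It does not justify the white noise hypothesis or recover the sharp constant of Holley et al. (1989).

## Appendix A. Acknowledgement

The division into loss of memory and the study of a Gibbs initial law goes back to Geman and Hwang (1986). Mirror coupling is due to Lindvall and Rogers (1986). Its use for reflected diffusions in convex sets, including an inequality of the form (4), appears in Lamperski (2021), following Eberle (2016). That fast cooling can trap the process is classical (Hajek, 1988; Holley et al., 1989).

The closest precedent for Step 2 is Lemma 5 of Fournier and Tardif (2021). It bounds the mean loss during cooling by an entropy computation with an unnormalized Gibbs weight. They use it to rule out escape to infinity, and they obtain convergence from spectral gap estimates. We have not found inequality (5) or its proof in the literature.

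## Appendix B. Supplementary Information

### B.1 Proof of Theorem 1

Fix $s<t$ with $t\ge t_0$. Steps 1 and 2 assume some extra regularity, which Step 3 removes.

**Step 1: the starting point is forgotten.** Assume that $h$ is smooth. Start two solutions $X,Y$ at time $s$ from $x\ne y$. Let $R=|X-Y|$ and let $\tau$ be their meeting time. Put $v=(X-Y)/R$ before $\tau$, and let $v$ be a fixed unit vector afterwards. Drive $X$ by $B$, and drive $Y$ by
$$dB'=(I-2vv^\top\mathbf 1_{r<\tau})\,dB.$$
To construct the pair up to $\tau$, apply (F1) on $D\times D$ with the coefficients cut off where $R<1/j$, and let $j\to\infty$. From $\tau$ on, take $Y=X$. By Lévy's characterization, $B'$ and $\beta=\int v\cdot dB$ are Brownian motions.

Before $\tau$, the noise in $X-Y$ is $\sqrt8\,\sigma v\,d\beta$. It is parallel to $X-Y$, so Itô's formula for $R$ has no second-order term. The reflection terms do not increase $R$, because $D$ is convex. Therefore
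$$dR\le2L\,dr+\sqrt8\,\sigma(r)\,d\beta\qquad(r<\tau). \tag{4}$$

For $0\le k<\lfloor t-s\rfloor$, the variables $G_k=\sqrt8\int_{s+k}^{s+k+1}\sigma\,d\beta$ are independent centered Gaussians of variance at least $8\sigma(t)^2$. Since $R\le2\rho$, the event $\tau>t$ forces $G_k>-2(\rho+L)$ for every $k$.

Put $z=(\rho+L)/(\sqrt2\sigma(t))$, so that $z^2\le\frac12\log(t+2)$ by (2). Using $(z+u)^2/2\le z^2+u^2$, we get
$$\mathbb P\big(G_k\le-2(\rho+L)\big)\ge\int_0^\infty\frac{e^{-(z+u)^2/2}}{\sqrt{2\pi}}\,du\ge\frac{e^{-z^2}}{\sqrt8}\ge\frac1{3\sqrt{t+2}}.$$
Hence $\mathbb P(X_t\ne Y_t)\le\varepsilon(s,t)$, which gives (a).

**Step 2: cooling preserves a tail bound.** In the setting of (b), we claim that if $f\ge\delta$ on a Borel set $A$, then
$$\int P_{s,t}(x,A)\,e^{(\delta-f(x))/T(s)}\,m(dx)\le1. \tag{5}$$
For Borel $g:D\to[0,1]$ and $\theta>0$, define
$$\Phi(g,\theta)=\theta\Big(\int g\,e^{(\delta-f)/\theta}\,dm-1\Big).$$
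This is nonincreasing in $\theta$. Indeed, with $u=(\delta-f)/\theta$,
$$\partial_\theta\Phi=\int g\,(1-u)e^u\,dm-1\le0.$$

Assume that $f$ is smooth and that $T$ is constant on each interval $[r_i,r_{i+1})$ of a partition $s=r_0<\dots<r_N=t$. Put $T_i=T(r_i)$ and $g_i=P_{r_i,t}(\cdot,A)$, so that $g_i=P_{r_i,r_{i+1}}g_{i+1}$. By (F3), and then by $T_{i+1}\le T_i$,
$$\Phi(g_i,T_i)=\Phi(g_{i+1},T_i)\le\Phi(g_{i+1},T_{i+1}).$$
Thus $\Phi(g_0,T_0)\le\Phi(\mathbf 1_A,T_N)\le0$, the last inequality because $f\ge\delta$ on $A$. This is (5).

**Step 3: removing the extra regularity.** Keep $\sigma$ fixed, and suppose that drifts $b_j$ converge to $b$ boundedly and almost everywhere on $[s,t]\times D$. Since $Z_r$ has a density, $\mathbb E\int_s^t|b_j-b|^2(r,Z_r)\,dr\to0$. So $M(b_j)\to M(b)$ in probability, and then in $L^1$ by Scheffé's lemma. By (F2), each $P_{s,t}(x,A)$ converges.

For (a), extend $h$ by zero and mollify it. The bound $|h|\le L$ is preserved.

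For (5), extend $f$ to an $L$-Lipschitz function on $\mathbf R^n$, mollify it at radius $1/j$, and add $L/j$. The resulting $f_j$ satisfies $f\le f_j\le f+2L/j$, and $\nabla f_j\to\nabla f$ boundedly and almost everywhere. Use the learning rate
$$\alpha_j(r)=\sigma(r)^2\big/\,T\big(s+\lfloor j(r-s)\rfloor/j\big)\le\alpha(r).$$
Its temperature is a nonincreasing step function starting at $T(s)$, and $\alpha_j\to\alpha$ outside a countable set. Step 2 applies to $(f_j,\alpha_j)$, and (5) follows by bounded convergence.

**Step 4: conclusion.** Normalize $\min_Df=0$. Put $A=\{f\ge\delta\}$, $g=P_{s,t}(\cdot,A)$ and $T=T(s)$. By the Markov property, (a) and (5),
$$\mathbb P(W_t\in A)\le\sup g\le\inf g+\varepsilon(s,t)\le\frac{e^{-\delta/T}}{\int e^{-f/T}dm}+\varepsilon(s,t).$$
Shrink $D$ toward a minimizer by the factor $\gamma=(1+2\rho L/T)^{-1}$. The image has measure $\gamma^n$, and $f\le2\rho L\gamma\le T$ on it. Hence $\int e^{-f/T}dm\ge\gamma^n/e$, which proves (3).

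With $s=t/2$, both terms of (3) tend to $0$ as $t\to\infty$. By compactness, $f$ is bounded away from its minimum outside any neighborhood of the set of minimizers. The remaining assertions follow. ∎

### B.2 The Equation without Reflection

The following complement is not needed for Theorem 1. It shows that weight decay can take the place of the boundary.

**Proposition 3.** *Let $f=f_0+\kappa|x|^2/2$ on $\mathbf R^n$, where $\kappa,L>0$ and $f_0$ is smooth and $L$-Lipschitz. Let $\alpha$ be constant, let $Q_p\uparrow\infty$ be integer-valued, and let (2) hold with $C\ge(\rho+L)^2$, where $\rho=3L/\kappa$. Then the solution of (1) with $h=\nabla f$ and $K=0$ satisfies $f(W_t)\to\min f$ in probability.*

*Proof.* The drift is locally Lipschitz with linear growth, so the coupling of Step 1 exists. Before $\tau$, it now satisfies $dR\le\alpha(2L-\kappa R)\,dr+\sqrt8\sigma\,d\beta$. Let $q=\mathbb P(\tau=\infty)$. Since $R=0$ after $\tau$,
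$$\mathbb ER_t\le e^{-\alpha\kappa(t-s)}|x-y|+2\alpha L\int_s^te^{-\alpha\kappa(t-r)}\,\mathbb P(\tau>r)\,dr\longrightarrow\frac{2Lq}{\kappa}.$$
If $q>0$, Markov's inequality gives $\mathbb P(\tau>k,\ R_k\le2\rho)\ge q/2$ for large $k$. The Gaussian estimate of Step 1 then gives $\mathbb P(k<\tau\le k+1)\ge q/(6\sqrt{k+3})$, which is not summable. So $q=0$, and $P_{s,t}(x,A)-P_{s,t}(y,A)\to0$ for all $x,y,A$.

Normalize $\min f=0$, put $A=\{f\ge\delta\}$, and let $m$ now be the probability proportional to $e^{-f}dx$. Choose $s$ with $T(s)<1$, and put $\tilde T=T/(1-T)$. At constant temperature, the measure $e^{-f/T}dx\propto e^{-f/\tilde T}m$ is invariant (Roberts and Tweedie, 1996). Since $\tilde T$ is a nonincreasing step function, Step 2 gives (5) with $\tilde T$ in place of $T$. By the previous paragraph and bounded convergence,
$$\limsup_{t\to\infty}\mathbb P(W_t\in A)\le\Big(\int e^{(\delta-f)/\tilde T(s)}\,dm\Big)^{-1}.$$
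The right side tends to $0$ as $s\to\infty$, because $m(f<\delta/2)>0$. ∎
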